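# When Local Regularizations Give Global Robustness: Implicit Bias and a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian, cross-Lipschitz, input-gradient and curvature regularizations see a classifier only at its training points. We study when they nevertheless produce robustness at a finite radius. The setting is gradient flow on wide networks with smooth activations, trained on $n=d^\gamma$ random points of the $d$-dimensional unit sphere, with $1<\gamma<2$. For every fixed regularization weight, the Jacobian, cross-Lipschitz and curvature regularizations lead to the same limit: the maximum-margin classifier among those with zero gradient at the data. If $\gamma<3/2$, this classifier has a polylogarithmic global Lipschitz constant for every balanced label distribution. Its robustness radius is then optimal up to logarithms at every training point. For $\gamma>3/2$ the conclusion fails already for half-space labels. Input-gradient regularization, with any weight, leads to the same limit as unregularized training. For random labels and $\gamma<3/2$, that limit has radius $O(\sqrt n/d)$.

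**Index Terms.** Neural networks, adversarial robustness, regularizations, implicit bias, Hermite–Fejér interpolation

## 1 Introduction

Small perturbations of an input can change the prediction of a trained neural network [1]. Adversarial training [2] counters this by searching a neighborhood of every training point, which is expensive. A cheaper remedy is to penalize a derivative at the training points themselves. Popular choices are the input-gradient [3], the Jacobian [4], a cross-Lipschitz functional [5], and the curvature of the loss [6].

Guo, Chen, Chen and Zhang [7] compared these four penalties. For binary ReLU classifiers, they showed that three of them are one squared gradient multiplied by different functions of the prediction probability. They conjectured that the fourth, the Jacobian penalty, is equivalent to the cross-Lipschitz one, and proved this when only the last layer is trained. In their experiments, curvature regularization performed best. Two questions remain. First, a small gradient at a point says nothing about a ball around it, and may only hide adversarial examples [8]. When does the trained classifier become robust? Second, which dependence on the prediction probability is the right one?

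We answer both questions for wide networks in the high-dimensional model used to study robust interpolation [9], [10]. Our main results are as follows.

- **A local penalty gives global robustness.** With $d^\gamma$ samples and $1<\gamma<3/2$, the Jacobian, cross-Lipschitz and curvature regularizations reach radius $1/\mathrm{polylog}(d)$ at every training point, for every balanced label distribution. No method can exceed a constant radius.
- **The exponent $3/2$ is sharp.** Above it, the gradients of the limit still vanish at all training points, but the radius can be polynomially small.
- **The confidence weight decides the limit.** The curvature weight $p(1-p)$ remains effective for all time. The input-gradient weight $(1-p)^2$ has no effect on the limit, whose radius on random labels is below $d^{-1/4}$ when $\gamma<3/2$.
- **The Jacobian and cross-Lipschitz regularizations coincide in the wide limit**, with all layers trained. Their robustness guarantee extends to any fixed number of classes.

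## 2 Regularizations and Robust Interpolation

### 2.1 Earlier Work

Existing guarantees for derivative penalties assume control away from the data. The certificate in [5] needs the largest gradient on a ball, and that in [11] needs a Lipschitz constant or a modulus of continuity. The equivalence with adversarial training in [12] holds within one linear region, and the radii in [6], [7] are those of a Taylor approximation. Kim and Yang [13] derived the infinite-width limit of Jacobian-regularized training with squared loss, and examined its robustness experimentally. Ma et al. [14] observed that confident predictions can make a second-order regularizer ineffective.

Bubeck, Li and Nagaraj [9] and Bubeck and Sellke [10] studied how large a model must be to fit noisy labels with a small Lipschitz constant. Their smooth interpolants are explicit constructions. Unregularized training can miss robust solutions [15], and its sensitivity in kernel regimes is analyzed in [16]. To our knowledge, no earlier result shows that training with any of the four penalties finds a nearly optimally robust interpolant.

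Our main object has a classical ancestor. Fejér [17] showed that prescribing zero derivatives at Chebyshev nodes makes polynomial interpolation uniformly stable. Our proofs also use the margin arguments of [18], [19], the splitting of kernels by degree from [20], and leave-one-out arguments for support vectors [21] and for trajectories [22].

### 2.2 Regularizations and Notations

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, and $\nabla$ is the spherical gradient. Equivalently, the network normalizes its input. A binary classifier has logits $z_\pm$ and score $f=z_+-z_-$. For distinct inputs $x_1,\dots,x_n$ with labels $y_i=\pm1$, put $p_i=1/(1+e^{-y_if(x_i)})$. The objective is
$$
\Phi(f)=\sum_{i=1}^n\Big[-\log p_i+\lambda\,\omega(p_i)\,|\nabla f(x_i)|^2\Big],\qquad
\omega(p)=\begin{cases}1&\text{cross-Lipschitz},\\ (1-p)^2&\text{input-gradient},\\ p(1-p)&\text{curvature}.\end{cases}\tag{1}
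$$
These are the closed forms of [7], which we take as definitions. For smooth networks, the last one is the norm of the Gauss–Newton part of the input Hessian. The Jacobian regularizer is $|\nabla z_+|^2+|\nabla z_-|^2$.

Wide networks evolve by a kernel flow [23], [24]. Fix a function
$$
\kappa(t)=\sum_{k\ge0}b_kt^k,\qquad b_k>0,\qquad \sum_k k^qb_k<\infty\ \text{ for all }q .\tag{2}
$$
Let $\mathcal H$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space of $\kappa(x\cdot x')$ on $\mathbb S$. We study
$$
\dot f_s=-\operatorname{grad}_{\mathcal H}\Phi(f_s),\qquad f_0=0.\tag{3}
$$
Proposition 3.1 connects (3) to finite networks. Two classifiers will appear as limits:
$$
\begin{aligned}
f^{\rm svm}&=\arg\min\{\|f\|:\ y_if(x_i)\ge1\ \ \forall i\},\\
f^{\rm flat}&=\arg\min\{\|f\|:\ y_if(x_i)\ge1,\ \nabla f(x_i)=0\ \ \forall i\}.
\end{aligned}
$$
Both problems are feasible because $\mathcal H$ contains all polynomials. The robustness radius $\operatorname{rad}_i(f)$ is the geodesic distance from $x_i$ to the set $\{x:y_if(x)\le0\}$.

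In the *random model*, $\gamma\in(1,2)$ is fixed and $n=\lfloor d^\gamma\rfloor$. The pairs $(x_i,y_i)$ are i.i.d., $x_i$ is uniform on $\mathbb S$, and $\Pr(y_i=1)=1/2$. The law of $y$ given $x$ is otherwise arbitrary and may depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$. In this model, constants depend only on $\kappa,\gamma,\lambda$.

## 3 Binary Classification

We first determine the robustness of the two classifiers, and then show which of them each regularization selects.

### 3.1 Robustness of the Two Classifiers

**Theorem 3.1** (Flatness at the data gives global robustness). *Let $1<\gamma<3/2$. For every label law in the random model, with high probability,*
$$
\max_{x\in\mathbb S}|\nabla f^{\rm flat}(x)|\le\log^Cd,\qquad\text{and hence}\qquad \min_i\operatorname{rad}_i(f^{\rm flat})\ge\log^{-C}d .
$$

**Theorem 3.2** (The ordinary classifier is not robust). *Let $1<\gamma<3/2$, and let the labels be independent of the inputs. With high probability,*
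$$
\max_i\operatorname{rad}_i(f^{\rm svm})\le C\sqrt n/d .
$$

The proofs are in Appendices B and C. Since $\mathbb S$ has diameter $\pi$, adversarial training can improve the radius in Theorem 3.1 by at most a polylogarithmic factor.

The mechanism is as follows. The $n(d-1)$ gradient constraints far outnumber the coefficients of a quadratic polynomial, so they suppress the linear and quadratic parts of the classifier. What remains is close to a sum of bumps, one per sample, each vanishing to third order at orthogonal inputs. Their total size is governed by $\sup_x\sum_i|x_i\cdot x|^3$, which is about $1+n/d^{3/2}$. The next result, proved in Appendix D, shows that this threshold is real.

**Theorem 3.3** (The exponent $3/2$ is sharp). *Let $3/2<\gamma<2$ and $y=\operatorname{sign}(u\cdot x)$ for a fixed $u\in\mathbb S$. With high probability, $f^{\rm flat}(u)\le-c\,n/d^{3/2}$, and all training points of one of the two classes satisfy*
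$$
\operatorname{rad}_i(f^{\rm flat})\le\Big(\frac{\sqrt n}{d}+\frac{d^{3/2}}{n}\Big)^{1/3}\log^Cd .
$$

On both sides of the threshold, $f^{\rm flat}$ has margin exactly one and zero gradient at every training point (Lemma A.3). Thus the prediction probability and the local cross-Lipschitz constant, which determine the Taylor radius of [7], cannot distinguish the robust regime from the non-robust one.

### 3.2 Regularizations and Their Limits

**Theorem 3.4** (Limits on arbitrary data). *For any distinct inputs and any labels, $f_s/\|f_s\|$ converges as $s\to\infty$ to*

1. *$f^{\rm svm}/\|f^{\rm svm}\|$ under input-gradient regularization, for every $\lambda\ge0$;*
2. *$f^{\rm flat}/\|f^{\rm flat}\|$ under cross-Lipschitz regularization, for every $\lambda>0$.*

**The role of confidence.** The curvature penalty is nonconvex. Like the input-gradient penalty, it tends to zero along every separating direction, so one might expect it to leave the limit unchanged as well. It does not.

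**Theorem 3.5** (Curvature regularization selects the flat classifier). *Fix $1<\gamma<2$ and any $\lambda>0$. For every label law in the random model, with high probability, the curvature-regularized flow satisfies*
$$
\frac{f_s}{\|f_s\|}\to\frac{f^{\rm flat}}{\|f^{\rm flat}\|},\qquad
\sup_{s\ge0}\max_i|\nabla f_s(x_i)|\le\Big(\sqrt{\frac dn}+\frac{\sqrt n}{d}\Big)\log^Cd .
$$

The proofs are in Appendices E and F. To see the difference, let $\nu=|\nabla f(x_i)|$, and compare the force that shrinks $\nu$ with the force that raises the margin. For input-gradient regularization, their ratio is at most $\sqrt{\lambda(1-p)/(2p)}$, which vanishes as $p\to1$. For curvature regularization, it tends to $2\lambda\nu/(1+\lambda\nu^2)$. This is enough to hold $\nu$ near zero, provided no sample escapes to large $\nu$.

Appendix G of [7] finds that the two penalties stop increasing with $\nu$ at margins $1.28$ and $2.40$, and asks whether this gap explains their performance. In our model all margins eventually exceed both values. The limits differ because of the order to which $\omega$ vanishes at $p=1$.

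**Finite networks and the Jacobian regularizer.** Let $\sigma$ be smooth and not a polynomial, with bounded derivatives of every positive order. Softplus and GELU are examples. Consider
$$
(z_+,z_-)(x)=m^{-1/2}\sum_{k=1}^m a_k\,\sigma(w_k\cdot x+w_{k0}),\qquad a_k\in\mathbb R^2 .
$$
Initialize half of the neurons with independent standard Gaussian parameters. Duplicate them with $a_k$ negated, so that the initial output is zero. Train all parameters by gradient flow.

**Proposition 3.1** (The wide limit). *Fix the data and a time $T$. As $m\to\infty$, the score converges in probability to the solution of (3), in $C^1(\mathbb S)$ and uniformly on $[0,T]$. The kernel depends only on $\sigma$ and satisfies (2). The Jacobian regularizer with weight $2\lambda$ gives the same limit as the cross-Lipschitz regularizer with weight $\lambda$.*

The proof is standard and is given in Appendix G. The radius bounds of Section 3.1 therefore hold for the trained networks when $T$, and then $m$, are large enough.

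## 4 Multi-class Classification

Now let there be a fixed number $K$ of classes, with logits $z\in\mathcal H^K$ trained from zero on the cross-entropy loss. The Jacobian regularizer is $\sum_k|\nabla z_k|^2$, and the cross-Lipschitz regularizer is $K^{-2}\sum_{k,l}|\nabla z_k-\nabla z_l|^2$. Let $z^{\rm flat}$ minimize $\sum_k\|z_k\|^2$ subject to
$$
z_{y_i}(x_i)-z_k(x_i)\ge1\quad(k\ne y_i),\qquad \nabla z_k(x_i)=0\quad(\text{all }k).
$$

**Theorem 4.1** (Equivalence and robustness for $K$ classes). *For $\lambda>0$, the Jacobian flow with weight $\lambda$ equals the cross-Lipschitz flow with weight $K\lambda/2$, and it converges in direction to $z^{\rm flat}$. Suppose further that $1<\gamma<3/2$, the samples are i.i.d. with uniform inputs, and all class probabilities are bounded below. Then, with high probability, $z^{\rm flat}$ predicts $y_i$ throughout the ball of radius $\log^{-C}d$ around $x_i$, for every $i$.*

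The proof is in Appendix G.

## 5 Conclusions

We have identified the classifiers that four derivative penalties select in wide networks, and analyzed their true robustness radii.

- The Jacobian, cross-Lipschitz and curvature regularizations share one limit. It is nearly optimally robust for $1<\gamma<3/2$ and can fail to be robust for $3/2<\gamma<2$.
- Input-gradient regularization does not change the limit of training. It may still help under early stopping.

The scope is the kernel regime, smooth activations and isotropic inputs. ReLU networks are not covered, and we give no bound on the required width. As in robust interpolation generally, the radii concern the training points. We make no claim about test accuracy. Whether $f^{\rm flat}$ stays robust for random labels at all polynomial sample sizes is left open.

## Appendix A: Estimates for Flat Interpolation

**Conventions.** Let $X$ be the $n\times d$ input matrix, $t_{ij}=x_i\cdot x_j$, and $P_i$ the projection onto $x_i^\perp$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_2$ for the $L^2$ norm under the uniform law. Matrices carry the operator norm. Put
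$$
g=\sqrt{n/d},\qquad h=\sqrt n/d,\qquad \eta=1/g+h .
$$
Then $\eta$ is polynomially small and $gh=n/d^{3/2}$.

We write $a\preccurlyeq b$, or $a=\tilde O(b)$, if for every $D$ there is a $C$ such that $|a|\le b\log^Cd$ outside an event of probability $d^{-D}$, for large $d$. Other estimates on random quantities are also meant outside such events. All estimates survive polynomial union bounds and the deletion of one sample.

The feature map $x\mapsto(\sqrt{b_k}\,x^{\otimes k})_k$ has derivatives bounded independently of $d$ on the unit ball. In particular, $|f(x)|+|\nabla f(x)|\le C\|f\|$.

Let $\Pi_k$ be the projection onto the spherical harmonics of degree $k$. These have dimension $N_k$ and Laplace eigenvalue $\Lambda_k=k(k+d-2)$. Let $\psi(x\cdot x')$ be a positive semidefinite kernel with eigenvalues $\mu_k$ and with $\psi(1),\psi'(1)=O(1)$. In its Hilbert space the $\Pi_k$ are orthogonal, and
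$$
\|\Pi_kf\|_2^2=\mu_k\|\Pi_kf\|^2,\qquad \|\nabla\Pi_kf\|_2^2=\Lambda_k\mu_k\|\Pi_kf\|^2.
$$
We have $\sum N_k\mu_k=\psi(1)$ and $\sum N_k\Lambda_k\mu_k=(d-1)\psi'(1)$. Since $N_k\ge c_qd^q$ for $k\ge q$,
$$
\mu_k\le C_qd^{-q},\qquad\Lambda_k\mu_k\le C_qd^{1-q}\qquad(k\ge q).\tag{4}
$$

We use four standard facts.

**(F1)** For $i\neq j$, $t_{ij}\preccurlyeq d^{-1/2}$. All singular values of $[d^{-1/2}\mathbf 1,X]$ are $(1+o(1))g$ [25].

**(F2)** Simultaneously for all unit $u$, the $d$ largest entries of $Xu$ in absolute value have Euclidean norm $\tilde O(1)$. Hence all other entries are $\tilde O(d^{-1/2})$. Indeed, a fixed set of $d$ rows has norm at most $C(1+r)$ except with probability $2e^{-r^2d}$ [25], and there are at most $n^d$ such sets.

**(F3)** (Matrix Chernoff [26, Chs. 5, 7].) Let $Y_i$ be independent positive semidefinite trace-class operators with $\|Y_i\|\le R$, and let $\bar Y=\sum\mathbb EY_i$. For $r\ge1$,
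$$
\Pr\big(\|\textstyle\sum Y_i\|>2\|\bar Y\|+Rr\big)\le3(\operatorname{tr}\bar Y/R)e^{-r}.
$$
In dimension $N$, we have $\lambda_{\min}(\sum Y_i)\ge\lambda_{\min}(\bar Y)/2$ except with probability $Ne^{-\lambda_{\min}(\bar Y)/(8R)}$. In particular, for $\psi$ as above, the Gram matrix of the value functionals at the $x_i$ has norm $\tilde O(1+n\max\mu_k)$. That of the gradient functionals has norm $\tilde O(1+n\max\Lambda_k\mu_k)$.

**(F4)** If $x$ is uniform and independent of $f\in\mathcal H$, and $\|f\|\le d^{O(1)}$, then
$$
|f(x)|+|\nabla f(x)|\preccurlyeq\|f\|_2+\|\nabla f\|_2+1/d .
$$
To see this, truncate $f$ at a large fixed degree. The tail is handled by (4) and Markov's inequality. For the rest use $\|P\|_{L^r}\le(r-1)^{q/2}\|P\|_2$, valid for polynomials of degree at most $q$ [27], with $r$ of order $\log d$. Minkowski's inequality extends this bound to vector-valued $P$.

**The interpolation operator.** Let $\mathcal Df=(f(x_i),\nabla f(x_i))_{i\le n}$ and $G=\mathcal D\mathcal D^*$. For $\mathbf c=(\alpha_j,\beta_j)_j$ with $\beta_j\perp x_j$,
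$$
(\mathcal D^*\mathbf c)(x)=\sum_j\big[\alpha_j\kappa(x_j\cdot x)+\kappa'(x_j\cdot x)\,\beta_j\cdot x\big].\tag{5}
$$
The map $\mathcal D$ is onto, so $G\succ0$. For $v\in\mathbb R^n$, the function $\mathcal Iv=\mathcal D^*G^{-1}(v,0)$ has the least norm among those with values $v_i$ and zero gradients at the $x_i$.

Split the kernel by harmonic degree:
$$
\kappa(t)=\tilde b_0+\tilde b_1t+\tilde b_2(t^2-1/d)+\kappa_{\rm h}(t),
$$
where $\kappa_{\rm h}$ contains the degrees $\ge3$. Let $\kappa_3(t)=\sum_{k\ge3}b_kt^k$. The bounds $\mathbb E\,t_{12}^{2k}=O(d^{-k})$ give $\tilde b_k=b_k+O(1/d)$. They also show that $\kappa_{\rm h}-\kappa_3$ is a quadratic with coefficients $O(d^{-2}),O(d^{-1}),O(d^{-1})$, in increasing degree. Thus
$$
\kappa_{\rm h}^{(q)}(t_{ij})\preccurlyeq d^{-(3-q)/2}\qquad(i\ne j,\ q=0,1,2).\tag{6}
$$
The numbers $\kappa_*=\kappa_{\rm h}(1)$ and $\kappa_*'=\kappa_{\rm h}'(1)$ have positive limits as $d\to\infty$. Let $G_{\rm h}$ be the analogue of $G$ for $\kappa_{\rm h}$.

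**Lemma A.1** (Gram estimates).

1. *$\|G_{\rm h}-\operatorname{diag}(\kappa_*I,\kappa_*'I)\|\preccurlyeq h$. In particular, $G\succeq G_{\rm h}\succeq cI$.*
2. *For all $q$ in the range of $\Pi_1+\Pi_2$,*
$$
\sum_i|\nabla q(x_i)|^2\ge\frac n2\|\nabla q\|_2^2,\qquad \sum_i q(x_i)^2\preccurlyeq g^{-2}\sum_i|\nabla q(x_i)|^2 .
$$
3. *For all $f\in\mathcal H$, $\ \|f\|_2+\|\nabla f\|_2\preccurlyeq n^{-1/2}(|\mathcal Df|+\|f\|)$.*

*Proof.* 1. The diagonal blocks of $G_{\rm h}$ are exactly as stated. For $i\ne j$, the $(i,j)$ block sends $(\alpha_j,\beta_j)$ to
$$
\Big(\kappa_{\rm h}\alpha_j+\kappa_{\rm h}'\,x_i\cdot\beta_j,\ \ P_i\big[\kappa_{\rm h}'(\alpha_jx_j+\beta_j)+\kappa_{\rm h}''(x_i\cdot\beta_j)x_j\big]\Big),
$$
with all kernels evaluated at $t_{ij}$. By (6), each off-diagonal block row has norm $\tilde O(h)$. Here we use $\|X\|\le2g$ for the last term and Cauchy–Schwarz for the others.

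Fix $T\subset[n]$ and condition on the inputs outside $T$. The squared norm of the $T\times T^c$ submatrix is $\|\sum_{i\in T}Y_i\|$, where the matrices $Y_i=(G_{\rm h})_{i,T^c}^*(G_{\rm h})_{i,T^c}$ are independent. By (4) and (F3), $\|G_{\rm h}\|\preccurlyeq1$. Hence (4) gives $\|\mathbb EY_i\|\preccurlyeq d^{-2}$. Apply (F3) after truncating the $Y_i$ at norm $h^2\log^Cd$. This shows that the submatrix has norm $\tilde O(h)$.

The off-diagonal part of $G_{\rm h}$ is four times the average of these submatrices over a uniformly random $T$. Their norms never exceed $Cn$. Markov's inequality for the fraction of exceptional sets $T$ therefore gives the claim.

2. Write $q=w\cdot x+x^\top Ax$ with $A$ symmetric and traceless. Then $\|\nabla q\|_2^2=(1-1/d)|w|^2+4\|A\|_F^2/(d+2)$. Consequently,
$$
\max_x\big(q(x)^2+|\nabla q(x)|^2\big)\le Cd\,\|\nabla q\|_2^2,\qquad\|q\|_2^2\le\|\nabla q\|_2^2/(d-1).\tag{7}
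$$
Apply (F3) in the Hilbert norm $\|\nabla q\|_2$, with $R=Cd$. This gives the first inequality, and also $\sum q(x_i)^2\preccurlyeq(d+n/d)\|\nabla q\|_2^2$. The second inequality follows.

3. Write $f=\Pi_0f+q+f_{\rm h}$. By part 1, $|\mathcal Df_{\rm h}|\le C\|f\|$. By (4), $\|f_{\rm h}\|_2+\|\nabla f_{\rm h}\|_2\le C\|f\|/d$. Part 2 now bounds $q$ through the gradient data, and then $\Pi_0f$ through the value data. ∎

**Lemma A.2** (Average estimates). *Let $\mathbf c=(\alpha,\beta)$ be the coefficients of $\mathcal Iv$, and let $\bar v$ be the mean of $v$. Uniformly in $v$, we have $|\mathbf c|+\|\mathcal Iv\|\le C|v|$ and*
$$
\Big|\alpha-\frac{v-\bar v\mathbf 1}{\kappa_*}\Big|+|\beta|+\sqrt n\,\big(\|\mathcal Iv-\bar v\|_2+\|\nabla\mathcal Iv\|_2\big)\preccurlyeq\eta|v| .
$$

*Proof.* The first bound follows from $G\succeq cI$. Write $f=\mathcal Iv=\Pi_0f+q+f_{\rm h}$, and put $V=(q(x_i))_i$ and $U=(\nabla q(x_i))_i$. By Lemma A.1, $|V|\preccurlyeq|U|/g$ and
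$$
U+\kappa_*'\beta=\tilde O(h|v|),\qquad(\Pi_0f)\mathbf 1+V+\kappa_*\alpha=v+\tilde O(h|v|).
$$
Orthogonality gives $\alpha\cdot V+\beta\cdot U=\langle f,q\rangle=\|q\|^2\ge0$. Taking the inner product of the first equation with $U$, we obtain
$$
|U|^2\le\kappa_*'\,\alpha\cdot V+\tilde O(h|v||U|)\preccurlyeq\eta|v||U| .
$$
Thus $U$, $V$ and $\beta$ are all $\tilde O(\eta|v|)$.

Since $\Pi_0f=\tilde b_0\sum\alpha_i$, averaging the second equation gives $\Pi_0f=\bar v+\tilde O(\eta|v|/\sqrt n)$. The same equation then gives the estimate on $\alpha$. Finally, $\|\nabla q\|_2\le\sqrt{2/n}\,|U|$ and $\|\nabla f_{\rm h}\|_2\le C|v|/d$. The Poincaré inequality controls $f-\Pi_0f$. ∎

**Lemma A.3** (Entrywise estimates). *Let $(x_i,v_i)$ be i.i.d. with $x_i$ uniform and $|v_i|\le1$. Let $f=\mathcal Iv=\mathcal D^*\mathbf c$. Define $f^{(j)}$ and $\mathbf c^{(j)}$ in the same way without sample $j$. Let $E_j$ embed a vector as the $j$th block. Then*
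$$
\|f-f^{(j)}\|\le C,\qquad \mathbf c-\mathbf c^{(j)}=E_j\big((v_j-\bar v)/\kappa_*,\,0\big)+\tilde O(\eta).
$$
*In particular, $\alpha_j=(v_j-\bar v)/\kappa_*+\tilde O(\eta)$ and $|\beta_j|\preccurlyeq\eta$. In the random model, $f^{\rm flat}=\mathcal Iy$.*

*Proof.* The function $f^{(j)}$ is independent of $x_j$. By Lemma A.2 and (F4), its residual at $x_j$ is
$$
r_j=\big(v_j-f^{(j)}(x_j),\,-\nabla f^{(j)}(x_j)\big)=(v_j-\bar v,0)+\tilde O(\eta).
$$
Since $\mathcal D(f-f^{(j)})=E_jr_j$, we have
$$
\mathbf c-\mathbf c^{(j)}=G^{-1}E_jr_j .\tag{8}
$$
Both estimates follow from $G\succeq cI$ and Lemma A.2 applied to the $j$th unit vector.

For $v=y$ we have $\bar y\preccurlyeq n^{-1/2}$, so $y_j\alpha_j>0$ for all $j$. Together with interpolation, these are the optimality conditions for $f^{\rm flat}$. ∎

## Appendix B: Proof of Theorem 3.1

We prove $\max|\nabla\mathcal Iv|\preccurlyeq1$ for every $v$ as in Lemma A.3. Here $gh$ is polynomially small.

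Let $B$ have rows $\beta_j$, and put
$$
Z=\operatorname{diag}(\alpha)X+B,\qquad w=Z^\top\mathbf 1,\qquad A=X^\top Z+Z^\top X-X^\top\operatorname{diag}(\alpha)X .
$$
Formula (5) extends $f=\mathcal Iv$ to the unit ball as
$$
F(x)=b_0\sum_j\alpha_j+b_1\,w\cdot x+b_2\,x^\top Ax+F_3(x),
$$
where $F_3$ is (5) with $\kappa_3$ in place of $\kappa$. Flatness says that the ambient gradient of $F$ at $x_i$ equals $\rho_ix_i$ for some scalar $\rho_i$. In matrix form,
$$
MZ+2b_2XA=E,\qquad E=(\operatorname{diag}(\rho)-N)X,\tag{9}
$$
where $M_{ij}=b_1+\kappa_3'(t_{ij})$ and $N_{ij}=\kappa_3''(t_{ij})\,x_i\cdot\beta_j$.

**Step 1: the matrices $M$ and $N$.** By the Schur product theorem and (F1), $M\succeq7b_7[t_{ij}^6]\succeq cI$.

Let $\psi$ be the kernel $\kappa_3'$ with its constant harmonic removed. Its first eigenvalue is $\mathbb E[t_{12}\kappa_3'(t_{12})]=O(d^{-2})$. By (4), all its eigenvalues satisfy $\mu_k=O(d^{-2})$ and $\Lambda_k\mu_k=O(1/d)$. By (F3), its value and gradient Gram matrices have norms $\tilde O(1)$ and $\tilde O(g^2)$.

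It follows that $M\preceq C\mathbf 1\mathbf 1^\top+\Gamma I$ with $\Gamma\preccurlyeq1$. By (F1),
$$
S:=X^\top M^{-1}X\succeq\Gamma^{-1}X^\top(I-\mathbf 1\mathbf 1^\top/n)X\succeq\frac{g^2}{2\Gamma}I.\tag{10}
$$
Also, $Na$ is the value–gradient Gram block of $\psi$ applied to $(a_j\beta_j)_j$. Hence $\|N\|\preccurlyeq g\max_j|\beta_j|\preccurlyeq g\eta\le2$.

**Step 2: the radial derivatives.** We have
$$
\rho_i=b_1w\cdot x_i+2b_2x_i^\top Ax_i+\sum_j\Big[\alpha_jt_{ij}\kappa_3'(t_{ij})+\big(\kappa_3'(t_{ij})+t_{ij}\kappa_3''(t_{ij})\big)x_i\cdot\beta_j\Big].
$$
The low harmonics of $f$ are $\Pi_1f=\tilde b_1w\cdot x$ and $\Pi_2f=\tilde b_2(x^\top Ax-\operatorname{tr}A/d)$, and $\operatorname{tr}A=\Pi_0f/\tilde b_0=O(1)$. Both harmonics are $\tilde O(1)$ at $x_i$. This holds for $f^{(i)}$ by (F4), and $\|f-f^{(i)}\|\le C$.

In the sum, the term $j=i$ is bounded, and the others total $\tilde O(nd^{-3/2}+h\|B\|)$. Therefore
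$$
\|E\|\preccurlyeq g\,(1+h\|B\|).
$$

**Step 3: the quadratic part.** Solve (9) for $Z$ and substitute into the definition of $A$. This gives the Lyapunov equation
$$
A+2b_2(SA+AS)=X^\top M^{-1}E+E^\top M^{-1}X-X^\top\operatorname{diag}(\alpha)X .
$$
Evaluate the quadratic forms of both sides at a unit eigenvector of $A$ whose eigenvalue has the largest modulus. By (10), $\|A\|\preccurlyeq1+h\|B\|$. Returning to (9), we get $\|B\|\preccurlyeq g+gh\|B\|$. Since $gh$ is polynomially small,
$$
\|B\|\preccurlyeq g,\qquad\|A\|\preccurlyeq1 .
$$

**Step 4: the remaining parts.** For unit vectors $x,u$, put $\tau_j=|x_j\cdot x|+|x_j\cdot u|$. Then
$$
|\partial_uF_3(x)|\le C\sum_j\Big[|\alpha_j|\tau_j^3+\tau_j^2\big(|\beta_j\cdot x|+|\beta_j\cdot u|\big)\Big].
$$
By (F2), there is a set of at most $2d$ indices on which $\sum\tau_j^2\preccurlyeq1$, and outside which $\tau_j\preccurlyeq d^{-1/2}$. This set contributes $\tilde O(1)$. Its complement contributes $\tilde O(nd^{-3/2}+h\|B\|)=\tilde O(gh)$. These bounds are uniform in $x$ and $u$.

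Finally, flatness at $x_1$ now gives $P_1w\preccurlyeq1$, and Step 2 gave $w\cdot x_1\preccurlyeq1$. So every term of $F$ has gradient $\tilde O(1)$ on $\mathbb S$. ∎

## Appendix C: Proof of Theorem 3.2

Write $G_0=[\kappa(t_{ij})]=\tilde X\tilde X^\top+R$, where $\tilde X=[\tilde b_0^{1/2}\mathbf 1,\tilde b_1^{1/2}X]$ and $R$ comes from the harmonic degrees $\ge2$. By Lemma A.1 and (F3), $R\succeq cI$ and $\|R\|\preccurlyeq1$. With $W=R^{-1/2}\tilde X$, (F1) gives
$$
\|G_0^{-1}\tilde X\|=\|R^{-1/2}W(I+W^\top W)^{-1}\|\preccurlyeq1/g .\tag{11}
$$
Let $\mathcal Jv=\sum_i(G_0^{-1}v)_i\,\kappa(x_i\cdot\,)$ be the ordinary minimum-norm interpolant. Then $\|\mathcal Jv\|\le C|v|$.

**Identification of $f^{\rm svm}$.** Delete sample $j$. The vector $(\kappa(t_{ij}))_{i\ne j}$ equals $\tilde X$ times a bounded vector, plus a vector of norm $\tilde O(h)$. By (11), the leave-one-out prediction at $x_j$ is a linear form in the other labels with coefficient norm $\tilde O(\eta)$. By Hoeffding's inequality, it lies in $(-1,1)$. As in (8), $(G_0^{-1}y)_j$ is a positive multiple of the leave-one-out residual, so it has the sign of $y_j$. Hence $f^{\rm svm}=\mathcal Jy$.

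**The gradient.** Let $V_j$ be the matrix of $v\mapsto\nabla\mathcal Jv(x_j)$, so $\|V_j\|\le C$. For a unit vector $u$, the function $\mathcal J(Xu)$ is the orthogonal projection of $l_u(x)=u\cdot x$ onto the span of the $\kappa(x_i\cdot\,)$. By (F1), there is a vector $a$ with $\mathbf 1^\top a=0$, $\tilde b_1X^\top a=u$ and $|a|\le C/g$. Thus
$$
\|l_u-\mathcal J(Xu)\|^2\le a^\top Ra\preccurlyeq g^{-2}.
$$
So $\|V_jX-P_j\|\preccurlyeq1/g$, and
$$
\|V_j\|_F\ge\|V_jX\|_F/\|X\|\ge c\,d/\sqrt n .
$$
The Hanson–Wright inequality [25] bounds the probability that $|V_jy|<\|V_j\|_F/2$ by $2\exp(-c\|V_j\|_F^2/\|V_j\|^2)$. Therefore $|\nabla f^{\rm svm}(x_j)|\ge c\,d/\sqrt n$ for all $j$.

**The second derivative.** A unit-speed geodesic is specified by an orthonormal pair. The second derivative of $\mathcal Jy$ at its starting point is a linear form in $y$. The coefficient vector is bounded and is $C$-Lipschitz in the pair. Hoeffding's inequality on a $1/n$-net of size $(Cn)^{2d}$ shows that all these derivatives are $\tilde O(\sqrt d)$.

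Move from $x_j$ in the direction of steepest decrease of $y_jf^{\rm svm}$. At distance $r$, the margin is at most
$$
1-c\,rd/\sqrt n+\tilde O(r^2\sqrt d).
$$
For $r=2\sqrt n/(cd)$, this is $-1+\tilde O(n/d^{3/2})<0$. ∎

## Appendix D: Proof of Theorem 3.3

Here $\eta\le2h$, and $gh$ grows polynomially. Let $f=f^{\rm flat}=\mathcal Iy$.

**Step 1: the value at $u$.** Let $L_j$ be the image of the $j$th unit vector under $\mathcal I$. Then $f(u)=\sum_j\operatorname{sign}(u\cdot x_j)L_j(u)$. Fix inputs satisfying Lemmas A.1 and A.2, and average over $u$. The Funk–Hecke formula gives
$$
\mathbb E_uf(u)=\sum_{k\text{ odd}}\ell_k\sum_j(\Pi_kL_j)(x_j),
$$
where $\ell_k$ are the eigenvalues of the kernel $\operatorname{sign}(x\cdot x')$. Parseval's identity gives $|\ell_k|\le N_k^{-1/2}$. With $t=t_{12}$ we have $\mathbb E|t|^3=2\mathbb E|t|/(d+1)$, so
$$
\ell_3=\frac{(d+2)\mathbb E|t|^3-3\mathbb E|t|}{d-1}=-\frac{\mathbb E|t|}{d+1}\le-c\,d^{-3/2}.
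$$

The degrees $k\ge5$ contribute $O(nd^{-5/2})$, because $\|L_j\|\le C$.

For $k=1$, let $W$ map $v$ to the coefficient vector of the linear function $\Pi_1\mathcal Iv$. Lemma A.2 gives $\|W\|\preccurlyeq\eta/\sqrt n$. The contribution is
$$
\ell_1\operatorname{tr}(WX)\preccurlyeq d^{-1/2}\cdot d\cdot g\eta/\sqrt n=\eta .
$$

For $k=3$, Lemma A.2 and $\|G_{\rm h}\|\le C$ give $(\Pi_3L_j)(x_j)=N_3\mu_3/\kappa_*+\tilde O(\eta)$. Moreover, $N_3\mu_3\ge b_3(d-1)/(d+2)$. Altogether, $\mathbb E_uf(u)\le-c\,gh$.

Now fix $u$, and let $Y$ be $(\mathcal Iy)(u)$ clipped to $[-n,n]$. Clipping has no effect when $G\succeq cI$. By rotation invariance, $\mathbb EY\le-c\,gh$. By (8),
$$
\sum_j|f(u)-f^{(j)}(u)|^2\le C\,|G^{-1}\mathcal D\kappa(u\cdot\,)|^2\le C .
$$
The last step uses $G\succeq cI$ and the fact that $\mathcal D^*G^{-1}\mathcal D$ is an orthogonal projection. Clipping makes the exceptional events negligible, so the Efron–Stein inequality gives $\operatorname{Var}Y\le C$. Hence $f(u)\le-c\,gh$ with high probability.

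**Step 2: two global bounds.** Put $\Gamma=1+gh^2$. Split the power series (5) into its terms of degrees $0,1,2,3$ and a remainder $F_4$. With $\tau_j$ as in Appendix B, the remainder and its directional derivatives are bounded by
$$
C\sum_j\big(|\alpha_j|\tau_j^4+|\beta_j|\tau_j^3\big)\preccurlyeq\Gamma .
$$
The gradient of the cubic term is bounded by
$$
C\sum_j\big(|\alpha_j|\tau_j^3+|\beta_j|\tau_j^2\big)\preccurlyeq gh+g^2h\le\sqrt d\,\Gamma .
$$
Recall that $\|\nabla f\|_2\preccurlyeq\eta$. Taking odd parts shows that the linear term has gradient $\tilde O(\sqrt d\,\Gamma)$. Taking even parts shows that the gradient of the quadratic term is $\tilde O(\Gamma)$ in $L^2$. By (7), it is $\tilde O(\sqrt d\,\Gamma)$ everywhere.

Thus $f$ is within $\tilde O(\Gamma)$ of a cubic polynomial, and it is $\tilde O(\sqrt d\,\Gamma)$-Lipschitz. The same holds for each $f^{(j)}$.

**Step 3: the radius.** Let $\varphi(\vartheta)$ be the mean of $f$ on the latitude $\{x\cdot u=\sin\vartheta\}$. It is within $\tilde O(\Gamma)$ of a cubic polynomial in $\sin\vartheta$, and $\varphi(\pi/2)\le-c\,gh$.

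Put $r=(\Gamma/(gh))^{1/3}\log^{C'}d$, with $C'$ large. By Lagrange extrapolation, some $\vartheta\in\{0,r/6,r/3,r/2\}$ satisfies
$$
|\varphi(\vartheta)|\ge c\,r^3gh-\tilde O(\Gamma)\ge c\,\Gamma\log^{3C'}d .
$$

Let $\xi_j$ be the normalized projection of $x_j$ onto $u^\perp$. It is uniform on the equator and independent of $f^{(j)}$. A $\Lambda$-Lipschitz function of $\xi_j$ is within $\tilde O(\Lambda/\sqrt d)$ of its mean [25]. Since $\max|f-f^{(j)}|\le C$, at all four nodes and for all $j$ we have
$$
f(u\sin\vartheta+\xi_j\cos\vartheta)=\varphi(\vartheta)+\tilde O(\Gamma).
$$
At the selected node, these $n$ values have the same sign. Each displaced point is within distance $r/2+\tilde O(d^{-1/2})\le r$ of its $x_j$. So every point of one class has radius at most $r$. Finally, $\Gamma/(gh)=d^{3/2}/n+\sqrt n/d$. ∎

## Appendix E: Proof of Theorem 3.4

Here the data are fixed, constants may depend on them, and $o(1)$ refers to $s\to\infty$. The flow stays in the finite-dimensional range of $\mathcal D^*$. It exists for all time because $\int\|\dot f_s\|^2ds\le\Phi(0)$.

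Put $u_i=\nabla f_s(x_i)$. Then $\dot f_s=\mathcal D^*(y_ia_i,v_i)_i$, where
$$
a_i=(1-p_i)\big[1-\lambda p_i\,\omega'(p_i)|u_i|^2\big],\qquad v_i=-2\lambda\omega(p_i)u_i .
$$
Since $G\succ0$, we have $\|\dot f_s\|\ge c|(a,v)|$. Hence $(a,v)\to0$ along a sequence of times. In both cases $a_i\ge1-p_i$, so $p_i\to1$ along this sequence.

The penalty also vanishes along the sequence. In case 1 this follows from $a_i\ge2\lambda p_i(1-p_i)^2|u_i|^2$, and in case 2 from $v_i=-2\lambda u_i$. By monotonicity, $\Phi(f_s)\to0$.

Let $f^\circ$ denote $f^{\rm svm}$ in case 1 and $f^{\rm flat}$ in case 2. We claim that
$$
\Phi(f_s)\le(1+o(1))\,\|f^\circ\|\,\|\dot f_s\|.\tag{12}
$$

In case 1, $\Phi\le(1+o(1))\sum a_i$. The arithmetic–geometric mean inequality gives $|v_i|\le a_i\sqrt{\lambda(1-p_i)/(2p_i)}=o(a_i)$. Therefore $\langle\dot f_s,f^\circ\rangle\ge(1-o(1))\sum a_i$, which proves (12).

In case 2, flatness gives $\langle\dot f_s,f^\circ\rangle\ge\sum(1-p_i)$. The penalty equals $|v|^2/(4\lambda)=o(\|\dot f_s\|)$. This proves (12) again.

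Let $L_s=\log(1/\Phi(f_s))$, which tends to infinity. By (12),
$$
\dot L_s=\|\dot f_s\|^2/\Phi(f_s)\ge(1-o(1))\|\dot f_s\|/\|f^\circ\| .
$$
Hence $\|f_s\|\le(1+o(1))\|f^\circ\|L_s$. Also, $-\log p_i\le\Phi$ implies $y_if_s(x_i)\ge L_s-o(1)$.

Every limit point of $f_s/L_s$ thus has margins at least one and norm at most $\|f^\circ\|$. In case 2 it is also flat, since $u_i\to0$. By uniqueness of the minimizer, it equals $f^\circ$. ∎

## Appendix F: Proof of Theorem 3.5

In this appendix, multiply the $i$th value coordinate of $\mathcal D$ and of $\mathbf c$ by $y_i$. Write $f^{\rm flat}=\mathcal D^*\mathbf c$, and put $e=\kappa_*\mathbf c-(\mathbf 1,0)$. Define $e^{(j)}$ in the same way without sample $j$, with zero $j$th block. Lemmas A.2 and A.3 give
$$
|e|\preccurlyeq\eta\sqrt n,\qquad|e-e^{(j)}|\preccurlyeq\eta .\tag{13}
$$

**Step 1: a moving frame.** Define a new time $r$ by $r(0)=0$ and $dr/ds=a$, where $a=1/(1+e^{\kappa_*r})$. Then $r\to\infty$. Put $\delta=f_s-\kappa_*rf^{\rm flat}$ and $\zeta=\mathcal D\delta$. For $(\tau,u)\in\mathbb R\times\mathbb R^{d-1}$, let
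$$
\Psi_a(\tau,u)=\frac{\log(1-a+ae^{-\tau})}{a}+\tau+\frac{\lambda(1-a)e^{-\tau}}{(1-a+ae^{-\tau})^2}\,|u|^2 .
$$
The summand of (1) at margin $\kappa_*r+\tau$ and gradient $u$ equals $a(\Psi_a-\tau)-\log(1-a)$. With primes denoting derivatives in $r$, the flow becomes
$$
\delta'=-\mathcal D^*\big[(\nabla\Psi_a(\zeta_i))_i+e\big],\qquad\delta(0)=0.\tag{14}
$$

The function $\Psi_a$ is smooth jointly in $a\in[0,1/2]$ and $(\tau,u)$. It vanishes with its gradient at the origin, where its Hessian is $(1-a)\operatorname{diag}(1,2\lambda I)$.

Keep its quadratic Taylor polynomial, and multiply the remainder by a smooth radial cutoff that equals one on $|\zeta_i|\le\varepsilon$ and zero on $|\zeta_i|\ge2\varepsilon$. For small $\varepsilon=\varepsilon(\lambda)$, the modified function satisfies, everywhere,
$$
cI\preceq\nabla^2\Psi_a\preceq CI,\qquad|\partial_a\Psi_a|\le C|\zeta_i|^2,\qquad|\partial_a\nabla\Psi_a|\le C|\zeta_i| .
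$$
We study (14) with this modification and show that $|\zeta_j|<\varepsilon$ for all $j$ and $r$. The modified flow is then the true flow.

**Step 2: an average bound.** For large $C_0$, the energy
$$
\mathcal E=\sum_i\Psi_a(\zeta_i)+e\cdot\zeta+C_0|e|^2
$$
is at least $c|\zeta|^2$. It satisfies $\mathcal E'\le-\|\delta'\|^2+C|a'|\mathcal E$, and $\int|a'|\,dr=1/2$. Thus $|\zeta|\le C|e|$ for all $r$. Since $G\succeq cI$, we also have $\|\delta\|\le C|e|$. Lemma A.1(3) and (13) give
$$
\sup_r\big(\|\delta\|_2+\|\nabla\delta\|_2\big)\preccurlyeq\eta .\tag{15}
$$
Differentiating (14) and using $|\mathcal D\delta'|\ge c\|\delta'\|$, we obtain
$$
(\|\delta'\|^2)'\le-c\|\delta'\|^2+C|a'|^2|e|^2 .
$$
Here $|a'|\le\kappa_*e^{-\kappa_*r}$ and $\|\delta'(0)\|\le C\sqrt n\,|e|$. So the whole path of $\delta$ has length at most $Cn$ in $\mathcal H$.

**Step 3: a bound for each sample.** Let $\delta^{(j)}$ solve the modified equation (14) for the data without sample $j$. It is independent of $(x_j,y_j)$, and Step 2 applies to it. Its path has a $1/d$-net of polynomial size. By (15) and (F4),
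$$
\sup_r|(\mathcal D\delta^{(j)})_j|\preccurlyeq\eta .\tag{16}
$$
The function $\delta^{(j)}$ solves the full equation (14) with an additional term $\mathcal D^*\xi$, where
$$
\xi=e-e^{(j)}+E_j\nabla\Psi_a\big((\mathcal D\delta^{(j)})_j\big).
$$
By (13) and (16), $\sup_r|\xi|\preccurlyeq\eta$.

The difference $\Delta=\delta-\delta^{(j)}$ lies in the range of $\mathcal D^*$. Strong convexity gives
$$
\tfrac12(\|\Delta\|^2)'\le-c|\mathcal D\Delta|^2+|\xi||\mathcal D\Delta|\le-c'\|\Delta\|^2+C|\xi|^2 .
$$
Hence $\sup_r\|\Delta\|\preccurlyeq\eta$. Together with (16), this gives $\sup_r|\zeta_j|\preccurlyeq\eta$ for all $j$. The cutoff is therefore never reached.

We conclude that $f_s=\kappa_*rf^{\rm flat}+\delta$, with $r\to\infty$ and $\delta$ bounded. The gradient $\nabla f_s(x_j)$ is the second component of $\zeta_j$. Both claims follow. ∎

## Appendix G: Proofs of Proposition 3.1 and Theorem 4.1

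*Proof of Proposition 3.1.* We follow the usual linearization argument [24]. Let $\theta$ be the parameter vector. The energy inequality gives $|\theta_s-\theta_0|^2\le Tn\log2$ for $s\le T$.

Distinct neurons contribute separate blocks to the second derivative of the map $\theta\mapsto z_\theta\in C^1(\mathbb S;\mathbb R^2)$. On this ball, that derivative has norm
$$
O\Big(m^{-1/2}\max_k(1+|a_k|)(1+|w_k|)\Big),
$$
which tends to zero in probability. Thus the tangent kernel, and its derivatives of order at most one in each argument, change by $o(1)$ uniformly on $[0,T]$.

By the uniform law of large numbers, their initial values converge to those of $\frac12\kappa(x\cdot x')I_2$, where
$$
\kappa(t)=2\,\mathbb E\big[\sigma(\xi)\sigma(\xi')+(1+t)\sigma'(\xi)\sigma'(\xi')\big].
$$
Here $\xi,\xi'$ are centered Gaussians with variance $2$ and covariance $1+t$. Gronwall's inequality in $C^1(\mathbb S)$ now gives convergence of the flows.

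The Hermite expansion writes $\kappa$ as a series in $(1+t)/2$ with nonnegative coefficients. Infinitely many are positive, so every $b_k$ is positive. The bounded derivatives of $\sigma$ give the summability in (2).

In the limit, $f=z_+-z_-$ and $\tilde f=z_++z_-$ have zero cross kernel. The Jacobian penalty with weight $2\lambda$ equals $\lambda(|\nabla f|^2+|\nabla\tilde f|^2)$. Hence $\tilde f$ stays zero, and $f$ follows the cross-Lipschitz flow. ∎

*Proof of Theorem 4.1.* The logit gradient of the cross-entropy sums to zero. So $\sum_kz_k$ solves a homogeneous linear equation in either flow, and it stays zero. On this subspace, the cross-Lipschitz regularizer and its gradient are $2/K$ times those of the Jacobian regularizer. The two flows therefore coincide.

Directional convergence follows as in case 2 of Appendix E, with $p_i$ the probability assigned to the correct class. The inequality needed there is
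$$
\langle\dot z_s,z^{\rm flat}\rangle=\sum_i\sum_{k\ne y_i}p_k(x_i)\big(z^{\rm flat}_{y_i}-z^{\rm flat}_k\big)(x_i)\ge\sum_i(1-p_i),
$$
where $p_k(x_i)$ is the softmax probability of class $k$.

For robustness, put $\hat z_k=\mathcal I\big((\mathbf 1\{y_i=k\}-1/K)_i\big)$, and let $\hat\pi_k$ be the empirical frequency of class $k$. By Lemma A.3, the value coefficients of $\hat z_k$ are
$$
\alpha_{ik}=\big(\mathbf 1\{y_i=k\}-\hat\pi_k\big)/\kappa_*+\tilde O(\eta).
$$
They are negative for $k\ne y_i$, and $\sum_k\alpha_{ik}=0$ by linearity. All margin constraints hold with equality. The multipliers $-\alpha_{ik}$ therefore certify that $z^{\rm flat}=\hat z$. By Appendix B, each $\hat z_k$ is $\tilde O(1)$-Lipschitz, and the radius bound follows. ∎
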